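# Sharp Tracking Results for Anderson Acceleration with Inaccurate Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Anderson acceleration, run with errors of size $\epsilon$ in the fixed point map, stays within $O(\epsilon)$ of the error-free Anderson iteration until the residual reaches the level of the errors. We use the Euclidean norm and assume nothing about the coefficients. For affine maps the worst-case answer depends on the contraction constant $c$. At depth one it is yes for $c<1/2$ and no for $c>1/2$. It is yes at every finite depth if and only if $c\le 1/3$. These positive results extend locally to smooth nonlinear maps, with a condition on the quadratic terms when the depth exceeds one. For the untruncated method on affine maps with $c>1/3$, we find the optimal power $\epsilon^{\theta(c)}$ that replaces $\epsilon$. For example, $\theta(0.9)\approx 0.12$. Independent errors with mean zero attain this power.

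**Key words.** nonlinear equations, Anderson acceleration, forward stability, GMRES

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction

Consider a fixed point problem $u=G(u)$ in $R^N$, with solution $u^*$ and residual $F(u)=G(u)-u$. Anderson acceleration [2] replaces the Picard step $u_{k+1}=G(u_k)$ by a combination of up to $m+1$ stored values of $G$. We allow depths $1\le m\le\infty$ and call the case $m=\infty$ untruncated.

**Algorithm 1.** Anderson($m$). Given $u_0$, for $k=0,1,\dots$:

1. Set $m_k=\min(m,k)$ and $F_k=G(u_k)-u_k$.
2. Minimize the norm of $p_k=\sum_{j=k-m_k}^k\alpha_j^kF_j$ subject to $\sum_j\alpha_j^k=1$.
3. Set $u_{k+1}=\sum_j\alpha_j^kG(u_j)$.

The norm is Euclidean throughout. We write $\rho_k=\|p_k\|$, $e=u-u^*$, and $A=G'(u^*)$.

**Assumption 1.1.** *There are $c\in(0,1)$ and $\gamma\ge0$ such that, on $\mathcal B=\{u:\gamma\|e\|<1\}$, $G$ is differentiable, $\|G'\|\le c$, and $G'$ has Lipschitz constant $\gamma$. The initial iterate is in $\mathcal B$.*

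The usual local assumption takes this form once $\gamma$ is large enough. The case $\gamma=0$ is that of an affine map, for which [17]

$$F_{k+1}=Ap_k,\qquad \rho_{k+1}\le\|F_{k+1}\|\le c\rho_k. \tag{1}$$

Now run the algorithm again from $u_0$, and suppose that the $k$th evaluation returns $G(\hat u_k)+\eta_k$ with $\|\eta_k\|\le\epsilon$. Hats mark the quantities in this run. Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery [16] proved that, for any $\hat c\in(c,1)$,

$$\|F(\hat u_k)\|\le\hat c^{\,k}\|F_0\|+O(\epsilon), \tag{2}$$

provided the coefficients are bounded and $\|e_0\|$ and $\epsilon$ are small. They interpret this as saying that the computed history follows the error-free history until it stagnates, and their H-equation example behaves that way.

However, (2) compares the computed iteration only with the Picard rate. The error-free Anderson iteration may be much faster, which is the reason for using it. The multiphysics experiments in [16] suggest that the distinction matters: there Anderson acceleration loses its advantage at inner tolerances which hardly affect Picard iteration. We therefore compare the two Anderson iterations directly.

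We say that Anderson($m$) *tracks at $c$* if there is $C=C(c,m)$ such that

$$\|\hat u_{k+1}-u_{k+1}\|\le C\epsilon\quad\text{whenever } k\ge1 \text{ and } \rho_{k-1}>C\epsilon, \tag{3}$$

for every dimension, every affine $G$ with $\|A\|\le c$, every $u_0$, and all errors bounded by $\epsilon$. Picard iteration tracks at every $c<1$, with $C=1/(1-c)$. Anderson acceleration does not.

**Theorem 1.** *Let $\lambda=2c/(1-c)$.*

*(a) Anderson(1) tracks at $c$ if $c<1/2$ and does not if $c>1/2$.*

*(b) For finite $m$, Anderson($m$) tracks at $c$ if $c\le1/3$ and does not if $c\lambda^m>1$. Hence it tracks for all finite $m$ if and only if $c\le1/3$.*

*(c) The untruncated method tracks at $c$ if $c<1/3$ and does not if $c>1/3$.*

For the untruncated method on affine maps we also determine what replaces (3). For $0\le\sigma\le c$ put

$$L(\sigma)=\frac{c+\sigma}{1-\sigma},\qquad r(\sigma)=\sqrt{\frac{c^2-\sigma^2}{1-\sigma^2}}, \tag{4}$$

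and define

$$\nu=\max_{0\le\sigma\le c}\frac{\log L(\sigma)}{\log(1/r(\sigma))},\qquad \theta=\theta(c)=\frac1{1+\nu}. \tag{5}$$

The quotient is given its limiting value $0$ at $\sigma=c$. Since $L$ increases to $L(c)=\lambda$, we have $\theta=1$ exactly when $c\le1/3$. Numerically, $\theta(0.5)\approx0.72$, $\theta(0.9)\approx0.12$, and $\theta(0.99)\approx0.011$. For $c>1/3$ and $\|F_0\|=1$, Theorem 5 shows that (3) holds with $\epsilon^\theta$ in both places. Theorem 8 shows that it holds with no larger power.

Earlier perturbation results are of a different kind. Lupo Pasini and Laiu [10] give a backward error analysis of the untruncated method in terms of singular values of the least squares matrices. Noise in regularized variants is studied in [6, 13], and [6] includes stability at each fixed iteration index. De Sterck and He [4] examine the continuity of the Anderson iteration map at the solution. The gain over Picard iteration is quantified in [5, 9] for exact evaluations. The sharp threshold on $c$ in [12] concerns global convergence, also with exact evaluations.

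On affine maps the untruncated method is essentially GMRES [18]. Inexact Krylov theory [15] controls the gap between the true and computed residuals of one run, and [3] studies condition numbers of Krylov spaces. Closest to subsection 2.2 is the work of Sifuentes, Embree, and Morgan [14], who bound the effect of a matrix perturbation by the size of the unperturbed residual polynomials on pseudospectra. We also reduce the problem to the size of residual polynomials, and then bound that size sharply in terms of the convergence history alone. Delays caused by small errors are familiar from finite precision conjugate gradients [7].

### 1.1. Classes of errors

We use the two classes of [16]. In the deterministic case the errors are any sequence with

$$\|\eta_k\|\le\epsilon, \tag{6}$$

where $\epsilon>0$. They may depend on the earlier iterates. In the stochastic case each evaluation uses $N_{MC}$ Monte Carlo trials, and we adopt the model of [16, 19].

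**Assumption 1.2.** *There is a function $c_G$ such that, for all $\delta>0$, each evaluation at a point of $\mathcal B$ satisfies*

$$Prob\left(\|\eta_k\|>c_G(\delta)/\sqrt{N_{MC}}\right)<\delta,$$

*conditionally on the earlier evaluations.*

## 2. Theory

This section contains the upper bounds. The letter $M$ denotes a constant which may change from line to line. It never depends on $k$, $N$, $\gamma$, or $\epsilon$.

### 2.1. Uniformly bounded errors and finite depth

We begin with the sensitivity of one least squares problem. A dot denotes differentiation with respect to a parameter.

**Lemma 2.** *Let $f_0,\dots,f_n\in R^N$. Let $H_j$ be the affine hull of $f_0,\dots,f_j$ and $h_j$ its distance from the origin. Assume that $c\in(0,1)$ and that $h_{j-1}>0$ and $\|f_j\|\le ch_{j-1}$ for $1\le j\le n$. Then the $f_j$ are affinely independent, so the point $p=\sum\alpha_jf_j$ of $H_n$ nearest the origin and its coefficients depend smoothly on them. Put*

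$$\mu=\frac c{1-c},\qquad w_0=\mu^n,\qquad w_j=\frac{\mu^{n-j}}{1-c}\quad(1\le j\le n).$$

*Then $|\alpha_j|\le w_j$ and $\|\dot p\|\le\sum_jw_j\|\dot f_j\|$. If $n\ge1$, then $h_{n-1}\|\dot\alpha\|_1\le M\max_j\|\dot f_j\|$, with $M=M(c,n)$.*

*Proof.* Independence holds because $f_j\notin H_{j-1}$. Let $D_j$ be the direction space of $H_j$ and $x_j$ the point of $H_j$ nearest the origin. For a real affine function $\phi$, let $g_j\in D_j$ be its gradient along $H_j$, and set

$$N_j^2=\phi(x_j)^2+h_j^2\|g_j\|^2.$$

Write $f_{j+1}=b+l$ with $l\in D_j$ and $b\perp D_j$. Write $b=\beta x_j/h_j+b'$ with $b'\perp x_j$. Then $H_{j+1}$ is the orthogonal sum of $D_j$ and the line through $x_j$ and $b$. The point $x_{j+1}$ lies on this line, and $h_{j+1}\|b-x_j\|=h_j\|b'\|$. If $\phi'$ is the slope of $\phi$ along the line, expansion about $x_{j+1}$ gives

$$\|b-x_j\|^2\left(\phi(x_{j+1})^2+h_{j+1}^2\phi'^2\right)=\|\phi(x_j)b-\phi(b)x_j\|^2.$$

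Since $\|g_{j+1}\|^2=\|g_j\|^2+\phi'^2$ and $\phi(b)=\phi(f_{j+1})-\langle g_j,l\rangle$,

$$\|b-x_j\|^2N_{j+1}^2=\left(\beta\phi(x_j)+h_j\langle g_j,l\rangle-h_j\phi(f_{j+1})\right)^2+\|b'\|^2N_j^2.$$

By the Cauchy–Schwarz inequality, the right side is at most $(h_j|\phi(f_{j+1})|+\|f_{j+1}\|N_j)^2$. Also $\|b-x_j\|\ge(1-c)h_j$ and $|\phi(b)-\phi(x_j)|\le|\phi(f_{j+1})|+2N_j$. Hence

$$N_{j+1}\le\frac{|\phi(f_{j+1})|+cN_j}{1-c},\qquad h_j\|g_{j+1}\|\le N_j+\frac{|\phi(f_{j+1})|+2N_j}{1-c}.$$

Apply this to the $j$th barycentric coordinate on $H_n$, whose gradient we call $a_j$. Since $N_0=|\phi(f_0)|$, we obtain

$$\alpha_j^2+\|p\|^2\|a_j\|^2\le w_j^2,\qquad h_{n-1}\|a_j\|\le M. \tag{7}$$

Now $\dot p-\sum\alpha_j\dot f_j=\sum\dot\alpha_jf_j$ lies in $D_n$. Differentiating $\langle p,f_i-f_j\rangle=0$ shows that the component of $\dot p$ in $D_n$ is $-\sum\langle p,\dot f_j\rangle a_j$. Therefore

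$$\|\dot p\|^2\le\Big(\sum|\alpha_j|\|\dot f_j\|\Big)^2+\|p\|^2\Big(\sum\|a_j\|\|\dot f_j\|\Big)^2. \tag{8}$$

The bound on $\dot p$ follows from (7) and the triangle inequality in $R^2$. The bound on $\dot\alpha$ follows from $\dot\alpha_j=\langle a_j,\dot p-\sum_i\alpha_i\dot f_i\rangle$. ∎

For $k\ge1$, let $\tau_k$ be the distance from the origin to the affine hull of $F_{k-m_k},\dots,F_{k-1}$. Then $\rho_{k-1}\le\tau_k\le\|F_{k-1}\|$. A negative index is to be read as $0$.

**Theorem 3.** *Let Assumption 1.1 and (6) hold, let $m$ be finite, and let $\Lambda\ge1$. Assume either*

*(i) $\Lambda\ge2c/(1-c)$, or*

*(ii) $m=1$ and $\Lambda^2>2c^2/(1-c)$.*

*There is $C=C(c,m,\Lambda)$ with the following property. Suppose that $K\ge1$ and that the error-free iteration satisfies*

$$\tau_k>C\left(\Lambda^k\epsilon+\gamma\|F_{k-m-1}\|\|F_{k-m}\|\right),\qquad 1\le k\le K. \tag{9}$$

*Then for $1\le k\le K$ both least squares problems have unique solutions, $u_{k+1}$ and $\hat u_{k+1}$ lie in $\mathcal B$, $\|F_k\|\le\|F_{k-1}\|$, and*

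$$\|\hat u_{k+1}-u_{k+1}\|+\tau_k\|\hat\alpha^k-\alpha^k\|_1\le C\Lambda^k\epsilon. \tag{10}$$

*Proof.* In case (i) the weights of Lemma 2 satisfy

$$c\sum_{j=0}^nw_j\Lambda^{j-n-1}\le1-2^{-n}+c\,2^{-n}<1.$$

Fix $\hat c\in(c,\sqrt c)$ so that the left side, with the weights computed from $\hat c$, is at most some $\kappa<1$ for all $n\le m$. In case (ii), take any $\hat c\in(c,\sqrt c)$ and put $\kappa=c\sqrt{2/(1-c)}/\Lambda<1$. The constants $M$ depend only on $c,\hat c,m,\Lambda$. We will choose $C_0\ge1$ large, and then $\delta=1/C$ small.

For $s\in[0,1]$, run the algorithm with errors $s\eta_j$. In this proof $u_j,e_j,p_j,\alpha^j$ refer to that run, and dots are derivatives in $s$. The computed residuals are

$$f_j=(A-I)e_j+b_j,\qquad b_j=G(u_j)-u^*-Ae_j+s\eta_j.$$

They define distances $\tau_j(s)$. We keep $F_j$ and $\tau_j$ for the values at $s=0$. In $\mathcal B$ we have

$$\begin{aligned}(1-c)\|e_j\|&\le\|f_j\|+\epsilon,&\|b_j\|&\le\gamma\|e_j\|^2+\epsilon,\\ (1-c)\|\dot u_j\|&\le\|\dot f_j\|+\epsilon,&\|\dot b_j\|&\le\gamma\|e_j\|\|\dot u_j\|+\epsilon.\end{aligned} \tag{11}$$

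Put $V_j=\|\dot f_j\|$, except in case (ii) with $j\ge1$, where we put

$$V_j^2=\frac{\|\dot f_j\|^2+q_j^2\|\dot f_{j-1}\|^2}{1-q_j^2/c},\qquad q_j=\frac{\|f_j\|}{\|f_{j-1}\|}.$$

We prove by induction on $j\le K$ that $u_j$ is a $C^1$ curve in $\mathcal B$, that

$$V_j\le C_0\Lambda^j\epsilon, \tag{12}$$

and that, for $j\ge1$,

$$\tau_j(s)\ge\tau_j/2,\qquad \epsilon+\gamma\|f_{j-m-1}\|\|f_{j-m}\|\le8\delta\tau_j(s),\qquad \|f_j\|\le\hat c\,\tau_j(s). \tag{13}$$

The case $j=0$ is clear. Also, (9) with $k=1$ gives $\epsilon\le\|f_0\|$ and $\gamma\|f_0\|\le2\delta$.

Assume the claims for $j\le k$. By (13), the norms $\|f_j\|$ decrease and $\epsilon\le\|f_{k-m}\|$. Moreover, Lemma 2 applies with $\hat c$ to the current window and to each of its terminal segments. The update satisfies

$$(A-I)e_{k+1}=Ap_k-\sum_j\alpha_j^kb_j. \tag{14}$$

In the window, (11) gives $\gamma\|e_j\|\le M\delta$ and

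$$\|b_j\|\le M(\epsilon+\gamma\|f_{k-m}\|\|f_j\|). \tag{15}$$

We also have $\sum_j|\alpha_j^k|\|f_j\|\le M\|f_{k-m+1}\|$. Only the term $j=k-m\ge0$ needs comment, and $\alpha^k_{k-m}f_{k-m}$ equals $p_k$ minus the other terms. Put $\zeta=\epsilon+\gamma\|f_{k-m}\|\|f_{k-m+1}\|$. The sum in (14) then has norm at most $M\zeta$, so $\|e_{k+1}\|\le M(\|f_{k-m+1}\|+\epsilon)$. It follows that $\gamma\|e_{k+1}\|\le M\delta<1$, that $\|b_{k+1}\|\le M\zeta$, and that

$$\|f_{k+1}\|\le c\|p_k\|+M\zeta. \tag{16}$$

Let $Y$ be the largest $\|\dot f_j\|$ in the window. For $k\ge1$, (13) and (15) give $\|b_j\|\le M\delta\tau_k(s)$, while $\tau_k(s)\|\dot\alpha^k\|_1\le MY$ by Lemma 2. For $k=0$ we have $\dot\alpha^0=0$. Differentiating (14) and using (11),

$$\|\dot u_{k+1}\|\le M(Y+\epsilon),\qquad \|\dot f_{k+1}\|\le c\|\dot p_k\|+M\delta Y+M\epsilon. \tag{17}$$

Integration over $s$ proves (10) at this $k$ once $C\ge MC_0$.

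Suppose now that $k<K$. Lemma 2, (12), and (9) give $|\tau_{k+1}(s)-\tau_{k+1}|\le MC_0\delta\tau_{k+1}$. For $j\le k$ they also give $\|f_j-F_j\|\le C_0\delta\tau_{j+1}\le C_0\delta\|F_j\|$. For small $\delta$ the first two parts of (13) follow at $k+1$. The third follows from (16) and $\|p_k\|\le\tau_{k+1}(s)$.

It remains to show that

$$V_{k+1}\le(\kappa+M\delta)C_0\Lambda^{k+1}\epsilon+M\epsilon, \tag{18}$$

since this gives (12) when $M\delta\le(1-\kappa)/2$ and $C_0\ge2M/(1-\kappa)$. In case (i), (18) follows from (17), Lemma 2, and the definition of $\kappa$.

In case (ii), $V_1\le M\epsilon$, so let $k\ge1$. Put

$$q=q_k,\quad t=\frac{\|p_k\|}{\|f_k\|},\quad \bar t=\sqrt{1-t^2},\quad h=\sqrt{1-q^2t^2},\quad d=h-q\bar t>0.$$

In units of $\|f_{k-1}\|$, the distances from $p_k$ to $f_{k-1}$ and $f_k$ are $h$ and $q\bar t$, and $\|f_k-f_{k-1}\|\ge d$. Let $x=\|\dot f_k\|$ and $y=q\|\dot f_{k-1}\|$. By (8),

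$$d^2\|\dot p_k\|^2\le(hx+\bar ty)^2+t^2(qx+y)^2=x^2+y^2+2\chi xy,$$

where $\chi=h\bar t+qt^2$ satisfies $\chi^2+t^2d^2=1$. Consequently

$$d^2\left(\|\dot p_k\|^2+t^2x^2\right)\le2(x^2+y^2)-(\chi x-y)^2.$$

Next, the inequality $2dq\bar t\le\mu d^2\bar t^2+q^2/\mu$, with $\mu=c/(1-c)$, gives

$$1=d^2+2dq\bar t+q^2\le\frac{d^2(1-ct^2)}{1-c}+\frac{q^2}c.$$

Combining the last two displays,

$$\frac{c^2\|\dot p_k\|^2+(ct)^2x^2}{1-(ct)^2/c}\le\frac{2c^2}{1-c}V_k^2=\kappa^2\Lambda^2V_k^2.$$

By (16), $q_{k+1}\le ct+M\delta$. Since $1-ct^2\ge1-c$, (17) now gives $V_{k+1}\le\kappa\Lambda V_k+M\delta Y+M\epsilon$. This proves (18) and closes the induction. ∎

Taking $\gamma=0$ and $\Lambda=1$ proves the positive parts of Theorem 1(a) and (b).

At depth one $\tau_k=\|F_{k-1}\|$, so the term containing $\gamma$ in (9) can be absorbed when $\gamma\|F_0\|\le1/(2C)$. Thus, for any map satisfying Assumption 1.1 with $c<1/2$ and any sufficiently good initial iterate, the two Anderson(1) iterations stay within $C\epsilon$ until the error-free residual falls to $2C\epsilon$. For $m\ge2$ and nonlinear $G$, that term is an additional hypothesis on the error-free iteration.

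### 2.2. Uniformly bounded errors and the untruncated method

In this subsection $G$ is affine and $m=\infty$. Suppose that $\rho_{k-1}>0$. By (1) and Lemma 2, the affine hull $H_k$ of $F_0,\dots,F_k$ has dimension $k$. It is contained in, and hence equal to,

$$\{P(A)F_0:\deg P\le k,\ P(1)=1\}.$$

So $p_k=P_k(A)F_0$ for a unique such polynomial, the GMRES residual polynomial. The vectors $d_j=p_{j-1}-p_j$, $1\le j\le k$, are an orthogonal basis of the direction space $D_k$, and $\|d_j\|^2=\rho_{j-1}^2-\rho_j^2$. Hence (1) implies

$$\sum_j|\xi_j|\le M\|\xi\|/\rho_{k-1}\quad\text{for }\xi=\sum_j\xi_jd_j\in D_k. \tag{19}$$

Here and in the rest of this subsection, $M$ depends only on $c$.

The next lemma is the source of the exponent. It says that a residual polynomial can grow quickly only in a step which reduces the residual substantially. The proof is a Pick matrix argument of the kind used in interpolation theory [1].

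**Lemma 4.** *Suppose that $\rho_k>0$, and define $\sigma\in[0,c]$ by $r(\sigma)=\rho_{k+1}/\rho_k$. Then*

$$|P_{k+1}(z)|\le L(\sigma)|P_k(z)|\quad\text{for all complex } z \text{ with } |z|=c.$$

*Proof.* First let $r=r(\sigma)>0$. Then $\|P(A)F_0\|$ is a Hilbert norm on the polynomials of degree at most $k+1$. Let $\varphi_0,\dots,\varphi_{k+1}$ be the orthonormal polynomials, and put $K_j(a,b)=\sum_{i\le j}\varphi_i(a)\overline{\varphi_i(b)}$. The minimizing property of $P_j$ gives $K_j(z,1)=P_j(z)/\rho_j^2$.

The kernel $K_j$ is the Gram matrix of the point evaluations on polynomials of degree at most $j$. Multiplication by the variable, from degree $k$ to degree $k+1$, has norm at most $c$. Its adjoint multiplies evaluation at $a$ by $a$. Therefore

$$\left[c^2K_{k+1}(a,b)-a\bar b\,K_k(a,b)\right]_{a,b\in\{z,1\}}$$

is positive semidefinite. Multiply this matrix by $\rho_{k+1}^2$. The off-diagonal entry is then $c^2P_{k+1}(z)-zr^2P_k(z)$. Since $|z|=c$ and $K_{k+1}-K_k$ has rank one, the diagonal entries are

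$$\frac{c^2|P_{k+1}(z)-r^2P_k(z)|^2}{1-r^2}\quad\text{and}\quad c^2-r^2.$$

By (4), $\sigma^2=(c^2-r^2)/(1-r^2)$. Nonnegativity of the determinant thus reads

$$|c^2P_{k+1}(z)-zr^2P_k(z)|\le c\sigma\,|P_{k+1}(z)-r^2P_k(z)|.$$

Hence $(c-\sigma)|P_{k+1}(z)|\le r^2(1+\sigma)|P_k(z)|$, which is the claim.

If $\rho_{k+1}=0$, adjoin a unit vector $v$ orthogonal to $R^N$ and replace $A$ by $A+t\,v\,(\varphi_k(A)F_0)^T$, with $t>0$ small. This leaves $P_k$ unchanged and makes $\rho_{k+1}$ positive. Apply the result with $c+t$ in place of $c$ and let $t\to0$. The polynomial $P_{k+1}$ is continuous in $t$ by Lemma 2. ∎

We will use von Neumann's inequality [11]: if $\|A\|\le c$, then $\|P(A)\|\le\max_{|z|=c}|P(z)|$ for every polynomial $P$.

**Theorem 5.** *Let $G$ be affine with $\|A\|\le c<1$ and $c\ne1/3$. Let $m=\infty$, let (6) hold, and put $\ell=\|F_0\|^{1-\theta}\epsilon^\theta$. There is $C=C(c)\ge1$ such that, if $K\ge1$ and $\rho_{K-1}>C\ell$, then for $1\le k\le K$ both least squares problems have unique solutions and*

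$$\|\hat u_{k+1}-u_{k+1}\|+|\hat\rho_k-\rho_k|\le C\epsilon\left(\frac{\|F_0\|}{\rho_{k-1}}\right)^{\nu}\le C\ell. \tag{20}$$

*Proof.* Put $E_0=\epsilon$ and $E_k=\epsilon(\rho_0/\rho_{k-1})^\nu$. This sequence is nondecreasing, $E_K\le\ell$, and $E_k/\rho_{k-1}\le\delta:=E_K/\rho_{K-1}\le1/C$.

We first bound the propagation of an error made at step $j$. For $j\le k\le K$ define

$$P_{k,j}(z)=\sum_{i\le j}\alpha_i^k+z\sum_{j<i\le k}\alpha_i^kP_{i-1,j}(z).$$

Then $P_{j,j}=1$ and $P_{k,0}=P_k$. Let $\Pi$ be the orthogonal projection onto $D_j^\perp$. We have $\Pi F_i=p_j$ for $i\le j$ and $\Pi p_i=p_i$ for $i\ge j$. Thus $\Pi H_k$ is the affine hull of $p_j,\Pi Ap_j,\dots,\Pi Ap_{k-1}$. It lies in $H_k$ and contains $p_k$, so $p_k$ is its point of least norm. It follows that $P_{j,j},P_{j+1,j},\dots$ are the residual polynomials of the matrix $\Pi A$ with initial residual $p_j$, and that the corresponding norms are $\rho_j,\rho_{j+1},\dots$.

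Let $L_i$ be the factor in Lemma 4 at step $i$. Since $\|\Pi A\|\le c$, the lemma gives $|P_{k,j}|\le L_j\cdots L_{k-1}$ on $|z|=c$. If $c<1/3$, this is at most $\lambda^{k-j}$, and $\lambda<1$. If $c>1/3$ and $j<k$, we use (5) for all factors but the last to obtain

$$L_j\cdots L_{k-1}\le\lambda(\rho_j/\rho_{k-1})^\nu\le\lambda c^{j\nu}(\rho_0/\rho_{k-1})^\nu,$$

with $\nu>0$. In both cases the sum over $j$ is at most $ME_k/\epsilon$.

Define the polynomials

$$Q_{k,0}=P_{k,0},\qquad Q_{k,j}=\frac{P_{k,j}-P_{k,j-1}}{1-z}\quad(j\ge1),\qquad R_{k,j}=\sum_{j<i\le k}\alpha_i^kQ_{i-1,j}.$$

The recurrence for $P_{k,j}$ gives $Q_{k,j}=\alpha_j^k+zR_{k,j}$. In particular $R_{k,j}=(Q_{k,j}-Q_{k,j}(0))/z$. The maximum principle and von Neumann's inequality give

$$\epsilon\sum_j\left(\|Q_{k,j}(A)\|+\|R_{k,j}(A)\|\right)\le ME_k. \tag{21}$$

Next consider an auxiliary iteration which uses the error-free coefficients and errors $\tilde\eta_j$ still to be chosen:

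$$\tilde u_0=u_0,\qquad \tilde u_{k+1}=\sum_j\alpha_j^k(G(\tilde u_j)+\tilde\eta_j).$$

Form the pairs

$$x_j=(u_j,G(u_j)),\qquad\tilde x_j=(\tilde u_j,G(\tilde u_j)+\tilde\eta_j),\qquad\hat x_j=(\hat u_j,G(\hat u_j)+\eta_j),$$

and the combinations $X_k=\sum\alpha_j^kx_j$, $\tilde X_k=\sum\alpha_j^k\tilde x_j$, and $\hat X_k=\sum\hat\alpha_j^k\hat x_j$. The second component of each combination is the next iterate. With $\pi(u,g)=g-u$, we have $\pi X_k=p_k$ and $\pi\hat X_k=\hat p_k$. By induction on $k$,

$$\tilde X_k-X_k=\sum_j\left(R_{k,j}(A)\tilde\eta_j,\ Q_{k,j}(A)\tilde\eta_j\right). \tag{22}$$

Let $\Gamma_k$ be the affine hull of $\hat x_0,\dots,\hat x_k$. We claim that the $\tilde\eta_j$ can be chosen so that $\|\tilde\eta_j\|\le2\epsilon$ and $\tilde x_j\in\Gamma_j$. Start with $\tilde\eta_0=\eta_0$ and $\tilde\eta_1=\eta_1$, and suppose that the claim holds for $j\le k$. By (21) and (22), $\|\tilde X_j-X_j\|\le ME_j$ for these $j$.

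Define linear maps on $D_k$ by $Td_j=X_{j-1}-X_j$ and $\tilde Td_j=\tilde X_{j-1}-\tilde X_j$. Then

$$T\xi=\left((A-I)^{-1}\xi,\ A(A-I)^{-1}\xi\right),$$

and (19) gives $\|\tilde T-T\|\le ME_k/\rho_{k-1}$. So $\pi\tilde T=I+W$, where $\|W\|\le ME_k/\rho_{k-1}\le1/2$ if $C$ is large. The subset $\tilde X_k+\tilde TD_k$ of $\Gamma_k$ therefore has dimension $k$ and equals $\Gamma_k$, and $\pi$ is injective on it. Hence $\hat\alpha^k$ is unique, and $\hat X_k=\tilde X_k+\tilde T\xi$ for some $\xi\in D_k$.

The vector $\hat p_k$ is orthogonal to $y=(I+W)\xi$, and $p_k\perp\xi$. Thus

$$0=\langle p_k,W\xi\rangle+\langle\pi(\tilde X_k-X_k),y\rangle+\|y\|^2.$$

Since $\|\xi\|\le2\|y\|$, we conclude that

$$\|\xi\|\le ME_k,\qquad\|\hat X_k-X_k\|\le ME_k. \tag{23}$$

This proves (20) at $k$.

To continue the induction, define $\hat Td_j=\hat X_{j-1}-\hat X_j$. The second bound in (23) holds at all indices up to $k$. As before, $\|\pi\hat T-I\|\le1/2$ and $\Gamma_k=\hat X_k+\hat TD_k$. So $\tilde X_k=\hat X_k+\hat T\xi'$ with $\|\xi'\|\le ME_k$. By (19),

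$$\tilde X_k=\sum_{j\le k}\beta_j\hat X_j,\qquad\sum_j\beta_j=1,\qquad|\beta_k-1|+\sum_{j<k}|\beta_j|\le M\delta.$$

The second components give $\tilde u_{k+1}=\sum\beta_j\hat u_{j+1}$. Set $\tilde\eta_{k+1}=\sum\beta_j\eta_{j+1}$. Since $G$ is affine, $\tilde x_{k+1}=\sum\beta_j\hat x_{j+1}\in\Gamma_{k+1}$. Also $\|\tilde\eta_{k+1}-\eta_{k+1}\|\le M\delta\epsilon\le\epsilon$ for large $C$. The constants used only $\|\tilde\eta_j\|\le2\epsilon$, so they do not grow with $k$. This proves the claim and the theorem. ∎

For $c<1/3$ this is the positive part of Theorem 1(c). The proof also gives a first order formula. Combining (21)–(23) with the bounds on $\tilde T-T$ and $\tilde\eta_j-\eta_j$, there is $\xi\in D_K$ with

$$\Big\|\hat u_{K+1}-u_{K+1}-\sum_jQ_{K,j}(A)\eta_j-A(A-I)^{-1}\xi\Big\|\le M\delta E_K. \tag{24}$$

### 2.3. Random errors

Apart from (6), our hypotheses involve only the error-free iteration. This makes the passage to random errors short.

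**Theorem 6.** *Let Assumption 1.2 hold, let $K\ge1$ and $\omega\in(0,1)$, and put $\epsilon=c_G(\omega/(K+1))/\sqrt{N_{MC}}$. If the hypotheses of Theorem 3 or Theorem 5, other than (6), hold with this $\epsilon$, then the conclusions of that theorem hold with probability at least $1-\omega$.*

*Proof.* The proofs use only $\eta_0,\dots,\eta_K$. They show that $\hat u_k\in\mathcal B$ whenever the earlier errors satisfy (6). So the probability that (6) first fails at a given $k\le K$ is less than $\omega/(K+1)$. Sum over $k$. ∎

For example, in the setting of Theorem 5 let $\|F_0\|=1$, and let $K$ be the first index with $\rho_K\le t$, where $t<1$. Then $N_{MC}$ of order $c_G^2t^{-2/\theta}$ suffices for $\|\hat u_{K+1}-u^*\|=O(t)$. Theorem 8 shows that the power $2/\theta$ cannot be reduced when $c>1/3$. This is the worst-case cost of keeping the error-free iteration count. The corresponding power for Picard iteration is $2$.

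## 3. Examples

We give three examples, all with $G(u)=Au$. In each, $A$ has an eigenvector $v$ of unit length with eigenvalue $-c$, which the error-free iteration never excites. The first example displays the mechanism in three dimensions. The other two prove the lower bounds, in dimension $O(\log(1/\epsilon))$.

### 3.1. Loss of acceleration at depth one

Let $A=c\,\mathrm{diag}(R_\varphi,-1)$, where $R_\varphi$ is a plane rotation with $c<\cos\varphi<1$. Take $m=1$, $F_0=(1,0,0)^T$, $v=(0,0,1)^T$, and $\eta_k=\epsilon v$ for all $k$. The perturbed map is affine, so (1) holds for both runs.

Suppose that $\hat p_{2j}=\hat F_{2j}$, as is true for $j=0$. Put $x_j=\langle A\hat F_{2j},\hat F_{2j}\rangle/(c\|\hat F_{2j}\|^2)$. Solving the next least squares problem gives

$$\hat p_{2j+1}=\frac{A-\sigma_jI}{1-\sigma_j}\hat F_{2j},\qquad\sigma_j=\frac{c(x_j-c)}{1-cx_j},\qquad\hat\rho_{2j+1}=r(\sigma_j)\|\hat F_{2j}\|,$$

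where $r$ is extended as an even function. The following window spans the image under $A$ of the same line. Since $A/c$ is orthogonal, $\hat p_{2j+2}=A\hat p_{2j+1}=\hat F_{2j+2}$, and the pattern repeats.

Without errors, $x_j=\cos\varphi$ and $\sigma_j$ is a constant $\sigma$, which can be any number in $(0,c)$. Write $r=r(\sigma)$ and $L=L(\sigma)$. Then $\|F_{2j}\|=(cr)^j$, and $r<c<L$.

With errors, let $y_j$ be the ratio of the modulus of the third component of $\hat F_{2j}$ to the norm of the first two. Then $y_0=\epsilon$ and $\sigma_j=\sigma+O(y_j^2)$. In two steps these two parts are multiplied in size by $cL(1+O(y_j^2))$ and $cr(1+O(y_j^2))$. So $y_j$ grows geometrically until it reaches a small fixed constant, and $\sum y_j^2$ stays bounded until then. At that step $\epsilon(L/r)^j\asymp1$, and

$$\|\hat F_{2j}-F_{2j}\|\asymp\|F_{2j}\|\asymp\epsilon^{\vartheta},\qquad\vartheta=\frac{\log(cr)}{\log(r/L)}.$$

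We have $\vartheta<1$ exactly when $cL>1$, which can be arranged for every $c>1/2$. For $c=0.9$ and $\sigma=0.6$ we get $\vartheta\approx0.19$, so $\epsilon^\vartheta\approx10^{-3}$ when $\epsilon=10^{-16}$.

After the two runs separate, the acceleration disappears. The number $x_j$ is a weighted mean of $\cos\varphi$ and $-1$, and updating the weights gives

$$x_{j+1}=x_j-\frac{2c\sigma_j(\cos\varphi-x_j)(1+x_j)}{c^2-2c\sigma_jx_j+\sigma_j^2}.$$

With $1$ in place of $\cos\varphi$, this formula would give $\sigma_{j+1}=-\sigma_j$. The actual step is shorter by the factor $(\cos\varphi-x_j)/(1-x_j)\in(0,1)$. Hence $|\sigma_{j+1}|<|\sigma_j|$ unless $\sigma_j=0$. For small $\epsilon$ we have $0<\sigma_0<\sigma$, and this strict decrease holds throughout $[-\sigma_0,\sigma_0]$. By continuity and compactness, $\sigma_j\to0$.

Thus $\|\hat F_{k+1}\|/\|\hat F_k\|\to c$. The perturbed iteration converges to a point within $O(\epsilon)$ of $u^*$, in agreement with (2), but it does so at the Picard rate. Initial data for which Anderson acceleration reproduces Picard iteration exactly are constructed in [9]. Here an arbitrarily small error drives the iteration to such a state.

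### 3.2. Any finite depth

As in [8], we prescribe the residual vectors and construct the matrix from them.

**Proposition 7.** *If $m$ is finite and $c\lambda^m>1$, then Anderson($m$) does not track at $c$.*

*Proof.* Choose $\sigma\in(0,c)$ with $\Lambda_0^{m+1}:=cL(\sigma)^m>1$. Then choose a number $r\in(0,1)$ with $(\sigma+r)(1+r)/(1-r)\le c$. Let $n$ be a multiple of $m+1$. Take vectors $p_0,\dots,p_n$ with $\langle p_i,p_j\rangle=r^{2\max(i,j)}$, and a unit vector $v$ orthogonal to them. Define

$$Ap_k=\sigma_kp_k+(1-\sigma_k)p_{k+1}\quad(k<n),\qquad Ap_n=0,\qquad Av=-cv,$$

where $\sigma_k=0$ if $m+1$ divides $k+1$, and $\sigma_k=\sigma$ otherwise.

The vectors $p_k/r^k$ have Gram matrix $(r^{|i-j|})$, whose eigenvalues lie between $(1-r)/(1+r)$ and its reciprocal. The matrix of $A$ on their span, in this basis, has norm at most $\sigma+r$. Hence $\|A\|=c$.

Start with $F_0=p_0$. We claim that the $p_k$ are the least squares residuals. Inductively, $F_k=Ap_{k-1}$, so $p_k=(F_k-\sigma_{k-1}p_{k-1})/(1-\sigma_{k-1})$. In particular $p_k=F_k$ when $m+1$ divides $k$, and every $p_k$ is an affine combination of residuals in its window. It also has least norm in the affine hull of $p_0,\dots,p_k$, which contains that window. This proves the claim, and $\rho_k=r^k$ for $k\le n$.

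Take $\eta_k=\epsilon v$ with $\epsilon=\delta(r/\lambda)^n$, where $\delta$ is small and independent of $n$. Theorem 3 with $\Lambda=\lambda>1$ gives

$$\sum_{k\le n}\|\hat\alpha^k-\alpha^k\|_1\le M\delta.$$

Here $M$ may depend on $\sigma$ and $r$. The numbers $y_k=\langle\hat F_k,v\rangle/\epsilon$ satisfy

$$y_0=1,\qquad y_{k+1}=-c\sum_j\hat\alpha_j^ky_j.$$

Consider the same recurrence with $\alpha$ in place of $\hat\alpha$. From any multiple of $m+1$ onward, its solutions depend only on the value at that index, and are multiplied by $\pm cL(\sigma)^m$ every $m+1$ steps. So its response at step $k$ to a unit impulse at step $j$ is at most $M\Lambda_0^{k-j}$. Its solution $y^0$ with $y_0^0=1$ has $|y_n^0|=\Lambda_0^n$. Variation of constants gives

$$\Lambda_0^{-k}|y_k-y_k^0|\le M\delta\max_{j<k}\Lambda_0^{-j}|y_j|,\qquad 1\le k\le n.$$

For small $\delta$ the maximum is therefore bounded by $M$, and $|y_n|\ge\Lambda_0^n/2$. Since $F_n\perp v$,

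$$\frac{\|\hat u_n-u_n\|}\epsilon\ge\frac{\Lambda_0^n/2-1}{1+c},\qquad\frac{\rho_n}\epsilon=\frac{\lambda^n}\delta.$$

Both ratios tend to infinity with $n$, which rules out (3). ∎

The inequality $c\lambda>1$ is equivalent to $c>1/2$. This completes the proof of Theorem 1(a) and (b).

### 3.3. The exponent for the untruncated method

**Theorem 8.** *Let $1/3<c<1$, $m=\infty$, and $C>0$. There is $b>0$ such that, for every sufficiently small $\epsilon$, there are an affine map with $\|A\|=c$, an initial iterate with $\|F_0\|=1$, a unit vector $v$, and an index $n$ for which*

$$\rho_{n-1}>C\epsilon^\theta,\qquad u_{n+1}=u^*,\qquad\|\hat u_{n+1}-u^*\|\ge b\,\epsilon^\theta.$$

*The last inequality holds for the constant error $\eta_k=\epsilon v$. It holds with probability at least $1/2$ for errors $\eta_k=\pm\epsilon v$ with independent fair signs.*

*Proof.* Let $\sigma\in(0,c)$ attain the maximum in (5), and put $L=L(\sigma)$, $r=r(\sigma)$, and $q=r/L$. Then $L=r^{-\nu}>1$ and $r=q^\theta$. A calculation from (4) gives

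$$a:=\frac{2q}{1+q^2}=\frac{r(1-c)}{c-r^2}. \tag{25}$$

On the Hardy space of real power series in $\zeta$ with square summable coefficients, define

$$(Bg)(\zeta)=c\,\frac{\zeta(1+a\zeta)g(\zeta)+a(1-a^2)g(-a)}{\zeta+a}.$$

This operator multiplies by $c\zeta(1+a\zeta)/(\zeta+a)$, which has modulus $c$ on the unit circle, and then discards the negative powers. Hence $\|B\|\le c$.

Put $p_k(\zeta)=\sqrt{1-r^2}\,(r\zeta)^k/(1-r\zeta)$, so that $\langle p_i,p_j\rangle=r^{2\max(i,j)}$. By (25), $c\zeta(1+a\zeta)-(\zeta+a)$ vanishes at $\zeta=1/r$. Thus $(B-I)p_k$ is a polynomial of degree at most $k$. Also $p_k-p_0$ is a polynomial of degree less than $k$, and $p_k$ is orthogonal to all such polynomials. Run the untruncated method on $B$ with $F_0=p_0$. By induction and a dimension count, $H_k$ is $p_0$ plus the polynomials of degree less than $k$, and its point of least norm is $p_k$. Let $P_k$ be the residual polynomials of this run.

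By (25), the roots of $\zeta(1+a\zeta)=-(\zeta+a)$ are $-q$ and $-1/q$. Therefore the functional

$$\phi(g)=(a-q)g(-q)+(1/q-a)g(-1/q),$$

defined on the span of the $p_k$, satisfies $\phi(Bg)=-c\phi(g)$. Since $q<a<1/q$, there is $w\in(0,1)$, independent of $k$, with

$$P_k(-c)=\frac{\phi(p_k)}{\phi(p_0)}=(-1)^k\left(wL^k+(1-w)(rq)^k\right). \tag{26}$$

Let $B_n$ be the compression of $B$ to the span $\mathcal K$ of $p_0,\dots,p_{n-1}$. Let $A=B_n\oplus(-c)$, let $v$ span the last coordinate, and take $F_0=p_0$. The least squares residuals are unchanged for $k<n$. The projection of $p_n$ onto $\mathcal K$ is $r^2p_{n-1}$. Hence

$$\chi=\frac{P_n-r^2P_{n-1}}{1-r^2}$$

satisfies $\chi(1)=1$ and $\chi(A)F_0=0$. So $\chi$ is the $n$th residual polynomial for $A$, and $u_{n+1}=u^*=0$. The alternating signs in (26) give $|\chi(-c)|\ge wL^n$.

Apply (24) with $K=n$. Here $E_n=\epsilon L^{n-1}$ and $\delta=\epsilon q^{1-n}$. The term containing $\xi$ lies in $\mathcal K$, so for small $\delta$,

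$$\Big|\langle\hat u_{n+1},v\rangle-\sum_jQ_{n,j}(-c)\langle\eta_j,v\rangle\Big|\le M\delta E_n,\qquad Q_{n,0}=\chi. \tag{27}$$

For the constant error, the sum telescopes to $\epsilon(1+c\chi(-c))/(1+c)$. For large $n$ its modulus is at least $cwE_n/4$. For random signs, fix $\eta_1,\dots,\eta_n$. At least one of the two signs of $\eta_0$ then gives the sum a modulus of at least $\epsilon|\chi(-c)|\ge wE_n$.

Fix $\delta_0>0$ so small that (27) applies for $\delta\le\delta_0$, that $M\delta_0\le cw/8$, and that $\delta_0^{-\theta}>C$. Let $n$ be the largest integer with $\epsilon q^{1-n}\le\delta_0$. Then $\delta>q\delta_0$ and

$$\rho_{n-1}=q^{\theta(n-1)}\ge(\epsilon/\delta_0)^\theta>C\epsilon^\theta.$$

In the cases stated, (27) gives

$$\|\hat u_{n+1}\|\ge\frac{cw}8E_n=\frac{cw}8\,\delta\rho_{n-1}\ge\frac{cwq}8\,\delta_0^{1-\theta}\epsilon^\theta.\qquad ∎$$

Since $\theta<1$, this also completes the proof of Theorem 1(c).

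## 4. Conclusions

For affine contractions, Anderson acceleration is guaranteed to follow its error-free history down to the level of the errors only when the contraction is strong. The threshold is $1/2$ at depth one and $1/3$ without truncation. Above $1/3$, the untruncated method follows that history down to $\epsilon^{\theta(c)}$, and in the worst case no further. Errors far below the requested tolerance can therefore change the history, and can remove the acceleration altogether.

The lower bounds are worst-case statements and do not say how often this happens in applications. For $2\le m<\infty$ we have only located the threshold between $1/3$ and the root of $c\lambda^m=1$. We have not determined the optimal exponent at finite depth, or settled the endpoint cases $(m,c)=(1,1/2)$ and $(\infty,1/3)$.
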